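# Multi-shot shadow estimation with exponentially fewer single-qubit settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-shot shadow estimation samples $M$ measurement settings and uses each of them $K$ times. The number of settings it needs is controlled by the cross-shadow-norm of Zhou and Liu. They showed that, under random Pauli measurements, its square equals $3^w$ for a Pauli observable of weight $w$, so repeated shots do not help in the worst case. We show that other single-qubit bases lower this value exponentially without changing the single-shot variance. Measuring along the four diagonals of a cube gives an exact variance formula in which $3^w$ becomes $2^{w-1}$ for odd $w$ and $2^{w-1}+1$ for even $w$. No distribution of product bases and no unbiased single-shot estimator does better. For normalized linear combinations of Pauli strings with a common support, local Haar measurements give $(12/5)^w$, which is optimal up to a factor of two among unbiased snapshots from product bases. For arbitrary observables on $w$ qubits they give at most $2.65^w$, and we prove a lower bound of $2.477^w$.

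## 1 Introduction

Classical shadows allow one to estimate many expectation values from a single set of randomized measurements [1, 2]. On most devices a new measurement setting costs much more than another shot in the current setting. Experiments therefore sample $M$ settings and repeat each one $K$ times, and it matters how small $M$ can be.

Zhou and Liu [3], and independently Helsen and Walter [4], identified the part of the variance that survives as $K\to\infty$. Ref. [3] bounds it by the square of the *cross-shadow-norm*. For a Pauli observable $P$ of weight $w$ and random Pauli measurements, Theorem 2 of Ref. [3] gives

$$
\mathrm{Var}=\frac1M\Big[\frac{3^w}{K}+\Big(1-\frac1K\Big)3^w\,\mathrm{tr}(P\rho)^2-\mathrm{tr}(P\rho)^2\Big].\tag{1}
$$

For an eigenstate of $P$ this is $(3^w-1)/M$, whatever the value of $K$.

Entangling measurements have since been studied in detail. Non-Clifford gates make the reuse of global circuits effective [4, 5], and shallow circuits are treated in Ref. [6]. For single-qubit measurements, Refs. [7–9] give formulas and bounds for sums of Pauli strings. They keep the Pauli bases, and hence the worst case of Eq. (1). The improved shadow-norm bounds of Refs. [10, 11] and the Platonic-solid measurements of Refs. [12, 13] address the single-shot variance.

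The closest result for other single-qubit bases is due to Huang, Wang and Xu [14, Theorem 6]. In a study of distributed inner product estimation, they bound the relevant fourth moment of local Haar measurements by $(4/3)^w$ when the observable is a $w$-qubit density matrix. This is a trace-norm bound. For observables of unit operator norm it yields only $(16/3)^w$.

In this work we show that single-qubit measurements need exponentially fewer than $3^w$ settings at fixed accuracy, for every state and every bounded observable on $w$ qubits. The table lists the largest squared cross-shadow-norm over observables $O=\sum_P\alpha_PP$ with $\sum_P\alpha_P^2=1$. We write $L_w=2^{w-1}$ for odd $w$ and $L_w=2^{w-1}+1$ for even $w$.

| Observables on $w$ qubits | Pauli measurements | This work | Lower bound for product bases |
|---|---|---|---|
| Pauli strings of weight $w$ | $3^w$ | $L_w$ | $L_w$ |
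| Their linear combinations | $3^w$ | $\le(12/5)^w$ | $\frac12(12/5)^w$ |
| All observables | $(2+\sqrt2)^w\approx3.414^w$ | $\le2.65^w$ | $\big(\frac{7+\sqrt{29}}5\big)^w\approx2.477^w$ |

The first lower bound holds for all unbiased single-shot estimators. The other two hold for all unbiased operator-valued snapshots.

## 2 Multi-shot shadow estimation in product bases

In this section we fix the notation. A setting on $n$ qubits is a list $\mathbf u=(u_1,\dots,u_n)$ of unit vectors in $\mathbb R^3$. Qubit $i$ is measured in the eigenbasis of $\sigma_{u_i}=u_i\cdot(X,Y,Z)$, with outcome $s_i=\pm1$. If the $u_i$ are independent and $\mathbb E\,u_iu_i^T=I_3/3$, then

$$
\hat\rho=\bigotimes_{i=1}^n\frac{I+3s_i\sigma_{u_i}}2\tag{2}
$$

is an unbiased snapshot of $\rho$. We compare three such ensembles. In each, $u_i$ is uniform on the indicated set.

- **Pauli measurements:** the three coordinate axes.
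- **Cubic measurements:** the four vectors $(1,\pm1,\pm1)/\sqrt3$.
- **Local Haar measurements:** the unit sphere. A finite spherical 4-design gives the same variances, since only moments of degree at most four occur.

For an unbiased single-shot estimate $\hat o$ of $\mathrm{tr}(O\rho)$, such as $\hat o=\mathrm{tr}(O\hat\rho)$, define

$$
\Gamma_1(\rho,O)=\mathbb E\,\hat o^2,\qquad \Gamma_2(\rho,O)=\mathbb E\big[\mathbb E(\hat o\mid\text{setting})^2\big].
$$

The cross-shadow-norm is given by $\|O\|_{\rm Xshadow}^2=\max_\rho\Gamma_2(\rho,O)$. Let $\hat O$ be the mean of $\hat o$ over $M$ independent settings with $K$ shots each. The law of total variance gives [3, 4]

$$
\mathrm{Var}(\hat O)=\frac1M\Big[\frac1K\Gamma_1(\rho,O)+\Big(1-\frac1K\Big)\Gamma_2(\rho,O)-\mathrm{tr}(O\rho)^2\Big].\tag{3}
$$

Throughout, $S$ is a set of $w\ge1$ qubits, and $\mathcal P_S$ is the set of the $3^w$ Pauli strings whose support is exactly $S$. An observable has *full weight on $S$* if it lies in the span of $\mathcal P_S$. For $O=\sum_P\alpha_PP$ we put

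$$
|O|^2=\sum_P\alpha_P^2=2^{-n}\,\mathrm{tr}(O^2)\le\|O\|_\infty^2 .
$$

Our lower bounds cover more than the three ensembles above. In a *product protocol*, the setting is a function of an arbitrary random variable $\omega$ that does not depend on $\rho$. The directions may thus be biased, and correlated between qubits. Each target observable has its own square-integrable estimate $\hat o(\omega,s)$, which must be unbiased for all states. A *snapshot protocol* is a product protocol in which $\hat o=\mathrm{tr}[O\hat\rho(\omega,s)]$ for every $O$, with a Hermitian operator $\hat\rho(\omega,s)$ that does not depend on $O$. Equation (3) holds for all these protocols.

## 3 Variance analysis for Pauli observables

In this section we treat the observables of Eq. (1). The relevant property of the state is its sector length

$$
L_S(\rho)=\sum_{Q\in\mathcal P_S}\mathrm{tr}(Q\rho)^2 ,
$$

whose relation to random correlation functions is well known [15]. We use the published result

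$$
\max_\rho L_S(\rho)=L_w,\tag{4}
$$

where the maximum is attained by the GHZ state on $S$. It was proved by Tran et al. [15] for odd $w$ and by Eltschka and Siewert [16] for even $w$.

**Proposition 1.** *For cubic measurements and $P\in\mathcal P_S$,*

$$
\Gamma_1(\rho,P)=3^w,\qquad\Gamma_2(\rho,P)=L_S(\rho).
$$

*In particular, $\|P\|_{\rm Xshadow}^2=L_w$.*

The proof is in Appendix A.1. A random Pauli setting carries information about $P$ only with probability $3^{-w}$. Every cubic setting carries a little, and repeated shots can extract it. Equation (3) now gives the counterpart of Eq. (1).

**Theorem 1.** *For cubic measurements, every state $\rho$ and every $P\in\mathcal P_S$,*

$$
\mathrm{Var}(\hat P)=\frac1M\Big[\frac{3^w}K+\Big(1-\frac1K\Big)L_S(\rho)-\mathrm{tr}(P\rho)^2\Big]\le\frac1M\Big[\frac{3^w}K+\Big(1-\frac1K\Big)L_w\Big].\tag{5}
$$

With $K=\lceil3^w/L_w\rceil$, variance $\epsilon^2$ is reached with $M=\lceil2L_w/\epsilon^2\rceil$ settings. The number of copies remains $O(3^w/\epsilon^2)$. For $w=4$ the squared cross-shadow-norm drops from $81$ to $9$, and for $w=10$ from $59049$ to $513$. For fully separable states, convexity gives $L_S(\rho)\le1$, so $O(\epsilon^{-2})$ settings suffice at every weight.

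We remark that Eqs. (1) and (5) have the same average over $P\in\mathcal P_S$. Pauli measurements therefore remain preferable for a string known to satisfy $3^w\mathrm{tr}(P\rho)^2<L_S(\rho)$. The gain is in the worst case, and the next theorem shows that it cannot be enlarged.

**Theorem 2.** *(a) Every product protocol for the observables in $\mathcal P_S$ satisfies $\max_{\rho,P}\Gamma_2(\rho,P)\ge L_w$. Moreover, for all $M$ and $K$,*

$$
\max_{\rho,P}\mathrm{Var}(\hat P)\ge\frac1M\Big[\frac{3^w}K+\Big(1-\frac1K\Big)L_w-\frac{L_w}{3^w}\Big].
$$

*(b) Let $M$ product settings be drawn in advance from any joint distribution, and let each be used any prescribed number of times. Suppose that the estimate of each $P\in\mathcal P_S$ is a sum over shots, in which each term is a function of that shot's outcome and of all the settings. Bias is allowed. If the mean squared error is at most $\epsilon^2\le1/4$ for every $\rho$ and $P$, then*

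$$
M\ge\tfrac1{16}\min\{L_w/\epsilon^2,\ 3^w\}.
$$

The proof is in Appendix A.2. Part (a) matches the upper bound in Eq. (5) to relative error $3^{-w}$ for every $K$. Part (b) is matched, up to a constant, by the better of cubic measurements and the list of all $3^w$ Pauli settings on $S$. The number of settings needed by linear estimators is thus $\Theta(\min\{2^w/\epsilon^2,3^w\})$.

## 4 Variance analysis for general local observables

In this section $O$ is any observable acting only on $S$. Such observables single out no local frame, and we use local Haar measurements.

**Proposition 2.** *For local Haar measurements and every state $\rho$,*

$$
\Gamma_2(\rho,O)\le\begin{cases}(12/5)^w\,|O|^2&\text{if $O$ has full weight on $S$,}\\[2pt] (53/20)^w\,|O|^2&\text{for every $O$ acting only on $S$.}\end{cases}
$$

These bounds do not follow by multiplying single-qubit maxima. For one qubit, $\max_\rho\Gamma_2(\rho,X)=9/5$, whereas the GHZ state has $\Gamma_2(\rho,X^{\otimes w})\ge\frac12(12/5)^w$. We therefore prove a stronger statement, with $\rho$ replaced by an arbitrary rank-one operator $|\psi\rangle\langle\phi|$. We remove one qubit at a time, as in multiplicativity proofs for entanglement-breaking channels [17]. The difficulty is that the induction hypothesis applies only to rank-one operators. The following lemma handles this restriction.

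Let $\mathsf M$ be the space of complex $2\times2$ matrices with inner product $\langle A,B\rangle=\mathrm{tr}(A^\dagger B)$. Put $e_I=I/\sqrt2$ and $e_u=\sigma_u/\sqrt2$.

**Lemma 1.** *Let $\Omega$ be a positive semidefinite operator on $\mathsf M$. Write $\Omega(o)=\langle o,\Omega o\rangle$, $\Omega_I=\Omega(e_I)$ and $\Omega_T=\mathrm{Tr}\,\Omega-\Omega_I$. Let $\rho_p,\rho_q$ be qubit states with Bloch vectors $p,q$, and put $\mathcal R(r)=\mathrm{tr}(r^\dagger\rho_p\,r\rho_q)$ and $x=|p+q|^2/4$. Let $v$ map $\mathsf M\times\mathsf M$ to a Hilbert space, linearly in the first argument and antilinearly in the second. Suppose that*

$$
\|v(o,r)\|^2\le\Omega(o)\,\mathcal R(r)\quad\text{for all $o$ and all $r$ of rank one.}\tag{6}
$$

*Then, for $u$ uniform on the sphere,*

$$
\mathbb E\,\|3v(e_u,e_u)\|^2\le\Big(\frac65-\frac{3x}{10}\Big)\Omega_T,\tag{7}
$$

$$
\mathbb E\,\|v(e_I,e_I)+3v(e_u,e_u)\|^2\le\frac{53}{40}\,\mathrm{Tr}\,\Omega.\tag{8}
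$$

Lemma 1 and Proposition 2 are proved in Appendix B.

The single-shot moment is the same for our three ensembles. It satisfies

$$
\Gamma_1(\rho,O)=3^w|O|^2\ \text{ for full weight},\qquad\Gamma_1(\rho,O)\le(2+\sqrt2)^w|O|^2\ \text{ in general}.\tag{9}
$$

The second rate was reported for Pauli measurements in Ref. [11], improving on Ref. [10]. We include a short proof in Appendix B.4. Inserting Proposition 2 and Eq. (9) into Eq. (3) gives the following result.

**Theorem 3.** *For local Haar measurements, every state $\rho$ and every observable $O$ acting only on $S$,*

$$
\mathrm{Var}(\hat O)\le\frac{|O|^2}M\Big[\frac{(2+\sqrt2)^w}K+\Big(1-\frac1K\Big)\Big(\frac{53}{20}\Big)^w\Big].
$$

*If $O$ has full weight on $S$, then*

$$
\mathrm{Var}(\hat O)\le\frac{|O|^2}M\Big[\frac{3^w}K+\Big(1-\frac1K\Big)\Big(\frac{12}5\Big)^w\Big].
$$

Consider $N$ observables of operator norm at most one, each acting on at most $w$ qubits. By the median-of-means method [1], all of them can be estimated to error $\epsilon$, with failure probability $\delta$, from

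$$
M=O\big(2.65^w\,\epsilon^{-2}\log(2N/\delta)\big)
$$

settings, each used $K=\lceil((2+\sqrt2)/2.65)^w\rceil$ times. The settings do not depend on the observables.

No post-processing of Pauli measurements can achieve this. Given $M$ Pauli settings, a uniformly random $P\in\mathcal P_S$ is measured with probability at most $M/3^w$. When it is not measured, the two states $(I\pm P)/2^n$ produce identically distributed data.

The next theorem shows that local Haar measurements are the best choice among snapshot protocols.

**Theorem 4.** *Let $V$ be a tensor product of independent Haar-random single-qubit unitaries. Every snapshot protocol satisfies*

$$
\mathbb E_V\,\Gamma_i(V\rho V^\dagger,VOV^\dagger)\ge\Gamma_i^{\rm Haar}(\rho,O),\qquad i=1,2,\tag{10}
$$

*where the right side refers to local Haar measurements with the snapshot (2). These measurements therefore minimize the worst-case variance, for all $M$ and $K$, over any class of observables that is invariant under local unitaries. Furthermore, every snapshot protocol satisfies*

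$$
\max_{\rho,\ |O|=1}\Gamma_2(\rho,O)\ge\begin{cases}\frac12(12/5)^w&\text{over $O$ of full weight on $S$,}\\[2pt] \big((7+\sqrt{29})/5\big)^w&\text{over all $O$ acting only on $S$.}\end{cases}\tag{11}
$$

The proof, in Appendix C, uses a standard symmetrization. Since $\mathrm{tr}(O\rho)^2\le2^w|O|^2$, the last term of Eq. (3) does not affect these growth rates.

Proposition 2 has two further consequences. First, for $w=n$ it reads

$$
\Gamma_2(\rho,O)\le1.325^n\,\mathrm{tr}(O^2).
$$

This implies the bound $(4/3)^n$ for density matrices in Ref. [14, Theorem 6]. An appendix of that work refines its copy bound, and we make no comparison with that refinement. Our main gain is that the Frobenius norm replaces the trace norm.

Second, take $S$ to be all $n$ qubits and $O=\sum_{Q\in\mathcal P_S}\mathrm{tr}(Q\rho)Q$. The conditional mean of $\hat o$ is then $3^nE(\mathbf u)^2$, where $E(\mathbf u)=\mathrm{tr}(\rho\bigotimes_i\sigma_{u_i})$. Hence

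$$
\mathbb E\,E(\mathbf u)^4\le(4/15)^nL_S(\rho)\le\big(\tfrac12+2^{-n}\big)(8/15)^n .
$$

Ketterer et al. [18] found numerical evidence that the GHZ state maximizes this fourth moment, with an exception at four qubits. Its value is at least $\frac38(8/15)^n$, so it is indeed maximal up to a factor $4/3+o(1)$.

## 5 Conclusion and outlook

We have shown that repeated shots save exponentially many settings in the worst case, once the Pauli bases are replaced by suitable single-qubit bases. The optimal squared cross-shadow-norm is determined exactly for Pauli observables. For full-weight observables and snapshot protocols it is determined up to a factor of two.

Two questions remain open. First, for arbitrary observables our bounds leave the optimal base between $2.477$ and $2.65$. Second, our lower bounds concern non-adaptive settings and estimates that are linear in the observed frequencies. They do not cover nonlinear post-processing, such as common randomized measurements [8] with a reference state learned from the data.

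## Appendix A Proofs for Pauli observables

For a set $A$ of qubits, write $s_A=\prod_{i\in A}s_i$ and $\sigma_A=\bigotimes_{i\in A}\sigma_{u_i}$. Then $\mathbb E(s_A\mid\mathbf u)=\mathrm{tr}(\rho\sigma_A)$. For $Q\in\mathcal P_S$, let $u_Q$ be the product over $i\in S$ of the component of $u_i$ along the axis $Q_i$. We have

$$
\sigma_S=\sum_{Q\in\mathcal P_S}u_QQ,\qquad\sum_{Q\in\mathcal P_S}u_Q^2=1 .
$$

### A.1 Proof of Proposition 1

By Eq. (2), the single-shot estimate of $P$ is $\hat o=3^wu_Ps_S$. Every cubic setting has $u_P^2=3^{-w}$. Hence $\hat o^2=3^w$, which gives $\Gamma_1$. Also $\mathbb E\,u_Qu_{Q'}=3^{-w}\delta_{QQ'}$, so

$$
\Gamma_2(\rho,P)=3^w\,\mathbb E\Big(\sum_{Q\in\mathcal P_S}u_Q\,\mathrm{tr}(Q\rho)\Big)^2=L_S(\rho).
$$

Equation (4) gives the value of the norm. ∎

### A.2 Proof of Theorem 2

Fix a state $\rho$ with $L_S(\rho)=L_w$. Let $\rho_V=V\rho V^\dagger$, where $V$ is a uniformly random product of single-qubit Clifford gates. Conjugation by a random Pauli string makes the expectation values of distinct Pauli strings uncorrelated. The local Clifford group acts transitively on $\mathcal P_S$ up to signs. Thus $\mathbb E_V\,\mathrm{tr}(Q\rho_V)^2=3^{-w}L_w$ for $Q\in\mathcal P_S$, and every Hermitian $B=\sum_Q\beta_QQ$ satisfies

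$$
\mathbb E_V\,\mathrm{tr}(B\rho_V)^2\ge3^{-w}L_w\sum_{Q\in\mathcal P_S}\beta_Q^2.\tag{12}
$$

**Part (a).** Expand the estimate of $P$ as $\sum_Ac_{P,A}(\omega)s_A$. Its mean given $\omega$ is $\mathrm{tr}(B_P\rho)$, where $B_P=\sum_Ac_{P,A}\sigma_A$.

For $P,Q\in\mathcal P_S$, let $T_{PQ}$ be the coefficient of $Q$ in $B_P$. Only $A=S$ contributes, so $T_{PQ}=c_{P,S}u_Q$ and the matrix $T$ has rank at most one. Unbiasedness means $\mathbb E B_P=P$, so $\mathbb E\,\mathrm{tr}\,T=3^w$. Writing $\|\cdot\|_2$ for the Frobenius norm, we get

$$
\mathbb E\sum_Pc_{P,S}^2=\mathbb E\|T\|_2^2\ge\mathbb E(\mathrm{tr}\,T)^2\ge9^w .
$$

Now average over $V$ and over uniform $P\in\mathcal P_S$. By Eq. (12),

$$
\mathbb E_{V,P}\,\Gamma_2(\rho_V,P)\ge9^{-w}L_w\,\mathbb E\|T\|_2^2\ge L_w .
$$

The function $\Gamma_1$ is linear in the state. The state $\mathbb E_V\rho_V$ is maximally mixed and gives uniform outcomes. Parseval's identity therefore yields

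$$
\mathbb E_{V,P}\,\Gamma_1(\rho_V,P)=3^{-w}\,\mathbb E\sum_{P,A}c_{P,A}^2\ge3^w .
$$

Finally, $\mathbb E_{V,P}\,\mathrm{tr}(P\rho_V)^2=3^{-w}L_w$. Averaging Eq. (3) proves part (a).

**Part (b).** Given all the settings, the mean of the estimate of $P$ is again $\mathrm{tr}(B_P\rho)$. Here $B_P$ is a real linear combination of the operators $\sigma_A$ of the $M$ settings. Define $T$ as before. Its rows lie in the span of the $M$ vectors $(u_Q)_Q$, so its rank is at most $M$.

On the two states $(I\pm P)/2^n$, the conditional means differ by $2T_{PP}$ and the true values differ by $2$. Both biases are at most $\epsilon$, so $\mathbb E\,T_{PP}\ge1-\epsilon\ge1/2$. Since $|\mathrm{tr}\,T|\le\sqrt M\,\|T\|_2$, it follows that

$$
(\mathbb E\|T\|_2^2)^{1/2}\ge\frac{3^w}{2\sqrt M}.
$$

By Jensen's inequality, the mean squared error on $\rho_V$ is at least $\mathbb E\,\mathrm{tr}[(B_P-P)\rho_V]^2$. Averaging over $V$ and $P$ and using Eq. (12) gives $\epsilon^2\ge9^{-w}L_w\,\mathbb E\|T-I\|_2^2$. The triangle inequality now shows that

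$$
\frac1{2\sqrt M}\le\frac{\epsilon}{\sqrt{L_w}}+3^{-w/2}\le2\max\Big\{\frac\epsilon{\sqrt{L_w}},\,3^{-w/2}\Big\}.
$$

This is the claim. ∎

## Appendix B Statistical analysis for local Haar measurements

### B.1 Proof of Lemma 1, Eq. (7)

We bound the left side of Eq. (7) by a positive combination of quantities controlled by Eq. (6), plus a single cross term.

**Choice of frame.** The statement is invariant under conjugation by a single-qubit unitary. We may therefore assume

$$
p=(g,0,h+t),\qquad q=(g,0,h-t).
$$

Then $x=g^2+h^2$ and $t^2+x=(|p|^2+|q|^2)/2\le1$. We use the orthonormal basis

$$
e_-=|0\rangle\langle1|,\qquad e_0=Z/\sqrt2,\qquad e_+=-|1\rangle\langle0|
$$

of the traceless matrices. Put $v_{jk}=v(e_j,e_k)$ and $y_j=\Omega(e_j)^{1/2}$, so that $\sum_jy_j^2=\Omega_T$. The numbers $\mathcal R_{jk}=\mathrm{tr}(e_j^\dagger\rho_pe_k\rho_q)$ satisfy

$$
\mathcal R_{\mp\mp}=\frac{(1\pm t)^2-h^2}4,\qquad\mathcal R_{00}=\frac{1-t^2+h^2-g^2}4,\qquad|\mathcal R_{0\pm}|=\frac{|gh|}{2\sqrt2}.
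$$

In particular,

$$
\sum_k\mathcal R_{kk}=\frac{3+t^2-x}4,\qquad16\,\mathcal R_{--}\mathcal R_{++}=(1-t^2-h^2)^2-4t^2h^2.\tag{13}
$$

**The spherical average.** In polar coordinates,

$$
e_u=\frac{\sin\theta}{\sqrt2}e^{-i\varphi}e_-+\cos\theta\,e_0-\frac{\sin\theta}{\sqrt2}e^{i\varphi}e_+ .
$$

Averaging over $\varphi$ separates the terms $v_{jk}$ with different values of $j-k$. The averages of $\sin^4\theta$, $\sin^2\theta\cos^2\theta$ and $\cos^4\theta$ are $8/15$, $2/15$ and $1/5$. Therefore

$$
\begin{aligned}
\tfrac56\,\mathbb E\|3v(e_u,e_u)\|^2={}&\|v_{--}+v_{++}\|^2+\tfrac32\|v_{00}\|^2+\mathrm{Re}\langle v_{--}+v_{++},v_{00}\rangle\\
&+\tfrac12\|v_{0-}-v_{+0}\|^2+\tfrac12\|v_{-0}-v_{0+}\|^2+\|v_{+-}\|^2+\|v_{-+}\|^2 .
\end{aligned}
$$

Applying $\frac12\|A-B\|^2\le\|A\|^2+\|B\|^2$ twice, we obtain

$$
\tfrac56\,\mathbb E\|3v(e_u,e_u)\|^2\le H(v)+2\,\mathrm{Re}\langle v_{--},v_{++}\rangle,\tag{14}
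$$

where

$$
H(v)=\sum_{j,k}\|v_{jk}\|^2+\tfrac12\|v_{00}\|^2+\mathrm{Re}\langle v_{--}+v_{++},v_{00}\rangle .
$$

**A positive decomposition of $H$.** For $z>0$ and real $a,b,c$, let

$$
o_\varphi=ae^{-i\varphi}e_-+be_0+ce^{i\varphi}e_+,
$$

$$
r_\varphi=z^{-1}e^{-i\varphi}e_-+\sqrt2e_0+ze^{i\varphi}e_+=\begin{pmatrix}1&z^{-1}e^{-i\varphi}\\-ze^{i\varphi}&-1\end{pmatrix}.
$$

The matrix $r_\varphi$ has determinant zero, so it has rank one. The average of $\|v(o_\varphi,r_\varphi)\|^2$ over $\varphi$ is

$$
\begin{aligned}
Q_{z,a,b,c}(v)={}&\|az^{-1}v_{--}+\sqrt2b\,v_{00}+cz\,v_{++}\|^2+\|bz^{-1}v_{0-}+\sqrt2c\,v_{+0}\|^2\\
&+\|\sqrt2a\,v_{-0}+bz\,v_{0+}\|^2+c^2z^{-2}\|v_{+-}\|^2+a^2z^2\|v_{-+}\|^2 .
\end{aligned}
$$

Let $[\,\cdot\,]$ denote the weighted sum over the following four choices.

| weight | $z$ | $a$ | $b$ | $c$ |
|---|---|---|---|---|
| $1/8$ | $\sqrt2+1$ | $1$ | $-1/\sqrt2$ | $-1$ |
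| $1/8$ | $\sqrt2-1$ | $1$ | $1/\sqrt2$ | $-1$ |
| $1/4$ | $1$ | $1$ | $1/\sqrt2$ | $1$ |
| $1/2$ | $1$ | $0$ | $1$ | $0$ |

Substitution gives

$$
[a^2z^{\pm2}]=[b^2z^{\pm2}]=[c^2z^{\pm2}]=1,\qquad[a^2]=[c^2]=\tfrac12,\qquad[b^2]=\tfrac34,
$$

$$
[ac]=[abz]=[bcz^{-1}]=0,\qquad\sqrt2\,[abz^{-1}]=\sqrt2\,[bcz]=\tfrac12 .
$$

Comparing coefficients shows that $H(v)=[Q_{z,a,b,c}(v)]$. This identity holds for every sesquilinear map $v$.

**Use of the hypothesis.** Regard $\mathcal R$ as the positive semidefinite operator $r\mapsto\rho_pr\rho_q$ on $\mathsf M$, and define

$$
v^0(o,r)=\Omega^{1/2}o\otimes\overline{\mathcal R^{1/2}r}.
$$

This map is sesquilinear, and $\|v^0(o,r)\|^2=\Omega(o)\mathcal R(r)$. By Eq. (6), $Q_{z,a,b,c}(v)\le Q_{z,a,b,c}(v^0)$. The weights are positive, so

$$
H(v)\le H(v^0)\le\frac{3+t^2-x}4\,\Omega_T+\frac{1-t^2+h^2-g^2}8\,y_0^2+\frac{|gh|}{2\sqrt2}\,y_0(y_-+y_+).
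$$

In the last term we use

$$
\frac{|gh|}{2\sqrt2}\,y_0y_\pm\le\frac{g^2}8y_0^2+\frac{h^2}4y_\pm^2 .
$$

The matrices $e_\pm$ have rank one. Equations (6) and (13) thus bound the cross term in Eq. (14):

$$
2\,\mathrm{Re}\langle v_{--},v_{++}\rangle\le2y_-y_+\sqrt{\mathcal R_{--}\mathcal R_{++}}\le\frac{1-t^2-h^2}4\,(y_-^2+y_+^2).
$$

Altogether, the right side of Eq. (14) is at most

$$
\frac{3+t^2-x}4\,\Omega_T+\frac{1-t^2+x}8\,y_0^2+\frac{1-t^2}4\,(y_-^2+y_+^2).
$$

Since $x\le1-t^2$, we have $(1-t^2+x)/8\le(1-t^2)/4$. The total is therefore at most $(1-x/4)\Omega_T$, which proves Eq. (7). ∎

### B.2 Proof of Lemma 1, Eq. (8)

Define

$$
\tau=\frac{3+x}6,\qquad\gamma=\frac{3(5+3x)}{10},\qquad\ell=\frac{3(4-x)}{10},\qquad\kappa=\frac\tau\gamma\in(0,1).
$$

We write $v(e_I,e_I)+3v(e_u,e_u)=A_u+B_u$, where

$$
A_u=v(e_I,e_I)+3\kappa\,v(e_u,e_u),\qquad B_u=3(1-\kappa)\,v(e_u,e_u).
$$

Equation (7) gives $\mathbb E\|B_u\|^2\le(1-\kappa)^2\ell\,\Omega_T$.

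To bound $A_u$, put $o_\pm=(e_I\pm3\kappa e_u)/\sqrt2$ and $r_\pm=(e_I\pm e_u)/\sqrt2$. Then $A_u=v(o_+,r_+)+v(o_-,r_-)$, and $r_\pm=(I\pm\sigma_u)/2$ has rank one. By Eq. (6) and the Cauchy–Schwarz inequality,

$$
\|A_u\|^2\le\sum_\pm\Omega(o_\pm)\sum_\pm\mathcal R(r_\pm)=\big(\Omega_I+9\kappa^2\Omega(e_u)\big)\frac{1+(p\cdot u)(q\cdot u)}2 .
$$

Let $d=(p+q)/2$. Then $|d|^2=x$ and $(p\cdot u)(q\cdot u)\le(d\cdot u)^2$. The spherical moments give

$$
\mathbb E\,\frac{1+(d\cdot u)^2}2=\tau,\qquad9\,\mathbb E\Big[\frac{1+(d\cdot u)^2}2\,uu^T\Big]=\frac32I_3+\frac3{10}(xI_3+2dd^T)\le\gamma I_3 .
$$

Hence

$$
\mathbb E\|A_u\|^2\le\tau\Omega_I+\gamma\kappa^2\Omega_T=\tau(\Omega_I+\kappa\Omega_T).
$$

The triangle inequality in $L^2$, followed by the Cauchy–Schwarz inequality, now yields

$$
\mathbb E\|A_u+B_u\|^2\le\Big(\sqrt\tau\sqrt{\Omega_I+\kappa\Omega_T}+\sqrt{\ell(1-\kappa)}\sqrt{(1-\kappa)\Omega_T}\Big)^2\le\big(\tau+\ell(1-\kappa)\big)\,\mathrm{Tr}\,\Omega .
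$$

Finally,

$$
\frac{53}{40}-\tau-\ell(1-\kappa)=\frac{28x^2-35x+15}{120(5+3x)}>0,
$$

because the numerator has discriminant $35^2-4\cdot28\cdot15<0$. ∎

### B.3 Proof of Proposition 2

Only the reduced state on $S$ matters, so we work on $w$ qubits. There $\|O\|_2^2=2^w|O|^2$. Define

$$
\Phi_u(A)=\langle e_I,A\rangle e_I+3\langle e_u,A\rangle e_u,\qquad\Phi_{\mathbf u}=\bigotimes_{i=1}^w\Phi_{u_i}.
$$

By Eq. (2), $\mathbb E(\hat\rho\mid\mathbf u)=\Phi_{\mathbf u}(\rho)$. Thus $\Gamma_2(\rho,O)=\mathbb E|\langle O,\Phi_{\mathbf u}(\rho)\rangle|^2$, which is convex in $\rho$. It therefore suffices to prove

$$
\mathbb E\,\big|\langle O,\Phi_{\mathbf u}(|\psi\rangle\langle\phi|)\rangle\big|^2\le\lambda^w\,\|O\|_2^2\,\|\psi\|^2\|\phi\|^2\tag{15}
$$

for all vectors $\psi,\phi$. We prove this with $\lambda=53/40$ for all complex matrices $O$, and with $\lambda=6/5$ for $O$ in the complex span of $\mathcal P_S$.

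We use induction on $w$. The case $w=0$ is trivial. For the induction step, normalize $\psi$ and $\phi$, and let $\rho_p$ and $\rho_q$ be their reduced states on the first qubit. For a $w$-qubit operator $C$ and $o\in\mathsf M$, put $C[o]=\mathrm{tr}_1[(o^\dagger\otimes I)C]$. With $R=|\psi\rangle\langle\phi|$, define

$$
v(o,r)=\lambda^{-(w-1)/2}\big\langle O[o],(\Phi_{u_2}\otimes\dots\otimes\Phi_{u_w})(R[r])\big\rangle .
$$

We view $v(o,r)$ as an $L^2$ function of $u_2,\dots,u_w$. It is linear in $o$ and antilinear in $r$. The quadratic form $\Omega(o)=\|O[o]\|_2^2$ is positive semidefinite, and $\mathrm{Tr}\,\Omega=\|O\|_2^2$.

If $r=|\xi\rangle\langle\eta|$, then $R[r]=|\psi'\rangle\langle\phi'|$, where $\psi'=(\langle\xi|\otimes I)\psi$ and $\phi'=(\langle\eta|\otimes I)\phi$. Moreover,

$$
\|\psi'\|^2\|\phi'\|^2=\langle\xi|\rho_p|\xi\rangle\langle\eta|\rho_q|\eta\rangle=\mathcal R(r).
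$$

If $O$ has full weight, then so does $O[o]$ on the remaining qubits. In both cases, the induction hypothesis gives Eq. (6).

The left side of Eq. (15) equals

$$
\lambda^{w-1}\,\mathbb E_{u_1}\|v(e_I,e_I)+3v(e_{u_1},e_{u_1})\|^2 .
$$

In the general case, Eq. (8) completes the induction. In the full-weight case $O[e_I]=0$, so $v(e_I,e_I)=0$ and Eq. (7) completes it. ∎

### B.4 Proof of Eq. (9)

Let $\xi_i=(1,3s_iu_i)\in\mathbb R^4$. Then $\hat o$ is the inner product of the coefficient vector $\alpha$ with $\bigotimes_{i\in S}\xi_i$. Measure the qubits of $S$ one after another. Given the earlier directions and outcomes, the next qubit has some Bloch vector $m$, and the conditional second moment of its vector is

$$
\mathbb E\,\xi_i\xi_i^T=\begin{pmatrix}1&m^T\\m&3I_3\end{pmatrix}\le\big(2+\sqrt{1+|m|^2}\big)I_4\le(2+\sqrt2)I_4 .
$$

The other tensor factors $\xi_j\xi_j^T$ are positive semidefinite. Taking conditional expectations from the last qubit to the first therefore gives $\mathbb E\bigotimes_i\xi_i\xi_i^T\le(2+\sqrt2)^wI$. For full-weight observables only the blocks $3I_3$ contribute, and the same argument gives exactly $3^w|O|^2$. ∎

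## Appendix C Proof of Theorem 4

### C.1 Symmetrization

Label the outcomes by bit strings $b$. Let $U_\omega$ be a product unitary that maps the measured basis to the computational basis, and put $R_{\omega,b}=U_\omega\hat\rho(\omega,b)U_\omega^\dagger$.

Let $W$ be a local Haar unitary and $G$ a uniform Pauli string, with $W$, $G$ and $\omega$ independent. Write $f_G$ for the pattern of bits flipped by $G$. The unitary $V=U_\omega^\dagger GW$ is local Haar and independent of $\omega$.

Run the protocol on the state $V\rho V^\dagger$ with the observable $VOV^\dagger$. The outcome $b\oplus f_G$ has probability $\langle b|W\rho W^\dagger|b\rangle$, which does not depend on $\omega$ or $G$. The corresponding estimate is

$$
\mathrm{tr}\big(WOW^\dagger\,GR_{\omega,b\oplus f_G}G\big).
$$

Fix $W$ and apply Jensen's inequality to the average over $(\omega,G)$. It shows that neither $\mathbb E_V\Gamma_1$ nor $\mathbb E_V\Gamma_2$ increases when $GR_{\omega,b\oplus f_G}G$ is replaced by

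$$
\bar R_b=\mathbb E_{\omega,G}\,GR_{\omega,b\oplus f_G}G .
$$

The result is a local Haar protocol for $(\rho,O)$ with snapshots $W^\dagger\bar R_bW$. It is still unbiased.

By construction, $G\bar R_bG=\bar R_{b\oplus f_G}$ for every Pauli string $G$. Hence $\bar R_b$ is diagonal and has the form

$$
\bar R_b=2^{-n}\sum_A\gamma_A(-1)^{\sum_{i\in A}b_i}\bigotimes_{i\in A}Z_i .
$$

For a Pauli string $Q$ with support $A$, the mean estimate is then $\gamma_A3^{-|A|}\,\mathrm{tr}(Q\rho)$. Unbiasedness forces $\gamma_A=3^{|A|}$, which is the snapshot (2). This proves Eq. (10). The statement on the worst-case variance follows from Eq. (3), since $\mathrm{tr}(O\rho)$ is unchanged by $V$.

### C.2 The lower bounds

Both classes in Eq. (11), and the norm $|O|$, are invariant under local unitaries. By Eq. (10), it suffices to give examples for local Haar measurements.

For the first bound, take $O=X^{\otimes w}$. Since $9\,\mathbb E[u_x^2uu^T]=\mathrm{diag}(9/5,3/5,3/5)$,

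$$
\Gamma_2^{\rm Haar}(\rho,X^{\otimes w})=\sum_{Q\in\mathcal P_S}\Big(\frac95\Big)^{w-j(Q)}\Big(\frac35\Big)^{j(Q)}\mathrm{tr}(Q\rho)^2,
$$

where $j(Q)$ counts the qubits of $S$ on which $Q$ differs from $X$. In the GHZ state, every string in $\{X,Y\}^{\otimes w}$ with an even number of $Y$ factors has expectation $\pm1$. These strings alone contribute $\frac12[(12/5)^w+(6/5)^w]$.

For the second bound, take $\rho=|0\rangle\langle0|^{\otimes w}$ and $O=(\alpha I+\beta Z)^{\otimes w}$ with $\alpha^2+\beta^2=1$. Then

$$
\Gamma_2(\rho,O)=\big(\alpha^2+2\alpha\beta+9\,\mathbb E[u_z^4]\,\beta^2\big)^w .
$$

For local Haar measurements $9\,\mathbb E\,u_z^4=9/5$, and the maximum of the bracket is $(7+\sqrt{29})/5$. This proves Eq. (11). ∎

For Pauli measurements $9\,\mathbb E\,u_z^4=3$, and the maximum of the same bracket is $2+\sqrt2$. Together with $\Gamma_2\le\Gamma_1$ and Eqs. (1) and (9), this gives the Pauli column of the table in Section 1.
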